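# The Resolution of Negative Sampling in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative sampling is usually viewed as a cheap substitute for the softmax in DeepWalk. We show that it also limits how many communities a low dimensional embedding keeps apart, and we compute the limit. Consider a symmetric stochastic block model with $K$ communities and edge probabilities $1<p/q\le 1+\rho_0$. The constant $\rho_0$ depends on the dimension $d\ge3$ and the number $s\ge2$ of negative samples, but not on $K$. As $K$ grows, globally optimal embeddings gather the communities into $\Theta_d((\log s)^{d-2})$ clusters. When a suitable tight spherical design exists and its size divides $K$, we find the population optimum exactly. For example, five negative samples in three dimensions give a regular pentagon, with $K/5$ communities on each vertex. In the same regime, the softmax objective keeps $\Omega_d(K)$ communities apart.

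## 1 INTRODUCTION

Node embeddings represent the vertices of a graph by vectors, which are then used for tasks such as clustering. DeepWalk (Perozzi et al., 2014) learns these vectors by fitting a softmax model to co-occurrences in random walks. Many implementations replace the softmax by skip-gram with negative sampling, or SGNS (Mikolov et al., 2013), which contrasts each observed pair with $s$ random pairs. In high dimension the choice of $s$ is harmless, since it only shifts all optimal inner products by $-\log s$ (Levy & Goldberg, 2014).

Low dimensional embeddings have mainly been studied on the stochastic block model (SBM). Harker & Bhaskara (2023) characterized near optimal solutions of both objectives for two communities. Their later work analyzes softmax gradient descent from a small initialization (Harker & Bhaskara, 2024). Davison et al. (2024) proved that SGNS optimizers recover $K$ communities when $d$ is at least the rank of the $K\times K$ matrix of ideal inner products. These results do not describe the optimum when $K$ is much larger than $d$.

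An experiment of Harker & Bhaskara (2023) suggests that $s$ matters in this regime. With three communities, their embeddings change shape with $s$, and for one value two communities partly overlap. This leads to our question:

> How many communities can an optimal embedding keep apart with $s$ negative samples?

A spectral approximation cannot answer this question. The expected adjacency matrix has an eigenvalue of multiplicity $K-1$, so all subspaces of that eigenspace of a given dimension are equally good to second order. We determine how the nonlinearity breaks the tie.

**Results.** Let $r(s)$ be the order of the first negative derivative of $\log(1+e^z)$ at $z=-\log s$. We show that $r(s)=\log_2s+O(1)$. When $p/q$ is below a constant independent of $K$, we prove the following.

1. Suppose a tight spherical design of strength $r(s)-1$ exists in $\mathbb R^{d-1}$ and its size divides $K$. Then every optimal SGNS solution for the block co-occurrence matrix places the communities exactly on such a design. For $d=3$ this is the regular $r(s)$-gon. [Theorem 5.]
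2. For all $d\ge3$ and $s\ge2$, optimal solutions concentrate on $\Theta_d((\log s)^{d-2})$ points as $K\to\infty$. [Theorem 6.]
3. Near optimal bounded solutions on random graphs of logarithmic degree approach these configurations. [Theorem 7.]
4. Optimal softmax solutions keep $\Omega_d(K)$ communities apart, so low dimension alone does not cause the merging. [Theorem 8.]

The closest geometric results concern unit vectors. Lu & Steinerberger (2022) showed that minimizers of a softmax loss with tied unit vectors become uniform on the sphere, and derived the frame potential from a Taylor expansion of that loss. Alcala et al. (2026) treat up to $2d$ classes. For the sigmoid loss, Lee et al. (2024) assume at least as many dimensions as points. Bilyk et al. (2021) proved discreteness results for energies on spheres whose kernels are not positive definite, and Bilyk et al. (2022) showed that tight designs minimize certain $p$-frame energies. Our Lemma 4 adapts their extreme point and linear programming arguments. In our problem the vectors are neither normalized nor tied, so the sphere and the alignment of node and context vectors must also be derived.

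Section 2 gives the background. Section 3 treats block matrices, Section 4 passes to random graphs, and Section 5 considers the softmax.

## 2 BACKGROUND AND PROBLEM SETUP

**Common Notation.** We write $\mathbb E_k$ for a uniform average over an index and $|\cdot|$ for the Euclidean norm of a vector or tensor. For an array indexed by communities, $\|\cdot\|$ is its root mean square. The sigmoid is $\sigma$, the softplus is $g(z)=\log(1+e^z)$, and $J$ is the all-ones matrix. Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $d$ and $s$.

### 2.1 Stochastic Block Model

The symmetric SBM divides $n$ vertices into communities $V_1,\dots,V_K$ of equal size. Edges appear independently, with probability $p$ within a community and $q<p$ between communities. Put $\Delta=n(p+(K-1)q)/K$. Let $A$ and $D$ be the adjacency and degree matrices, and let $E$ be the edge set.

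### 2.2 DeepWalk and Negative Sampling

Take stationary random walks of length $L$ and a window $T<L$. As the number of walks grows, the co-occurrence matrix, scaled to have total sum one, converges to

$$M=\frac1{2|E|}\sum_{j=1}^Tw_j\,D(D^{-1}A)^j,\qquad w_j=\frac{L-j}{\sum_{i=1}^T(L-i)}$$

(Harker & Bhaskara, 2023, Lemma 1). Let $M_i$ be its $i$th row sum. For node and context embeddings $X,Y\in\mathbb R^{d\times n}$, the objectives to be maximized are

$$\mathcal L_{\rm ns}(M;X,Y)=\sum_{i,j}M_{ij}\log\sigma(x_i\cdot y_j)+s\sum_{i,j}M_iM_j\log\sigma(-x_i\cdot y_j),$$

$$\mathcal L_{\rm dw}(M;X,Y)=\sum_{i,j}M_{ij}\log\frac{e^{x_i\cdot y_j}}{\sum_le^{x_i\cdot y_l}}.$$

Throughout, $s\ge2$ is an integer. For an invertible matrix $\Lambda$, we call $(X,Y)$ and $(\Lambda^{-\top}X,\Lambda Y)$ *equivalent*. They have the same inner products. A solution is *block structured* if its columns are constant on each community.

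The block counterpart of $M$ is

$$\overline M_{ij}=\frac{1-\lambda+\lambda K\,\mathbb 1\{i,j\text{ share a community}\}}{n^2},\qquad 
\lambda=\sum_{j=1}^Tw_j\Big(\frac{p-q}{p+(K-1)q}\Big)^j.\tag{1}$$

We write $\rho=\lambda K$. Note that $0<\rho\le p/q-1$.

**Definition 1.** Let $r(s)$ be the least $j\ge2$ for which $g^{(j)}(-\log s)\le0$.

**Lemma 2.** *The number $r=r(s)$ is finite and at least $4$. Moreover, $g^{(r)}(-\log s)<0$ and $r=\log_2s+O(1)$, with an absolute implied constant.*

The proof is in Appendix A.1.

### 2.3 Spherical Designs

Let $\omega$ be the uniform measure on $S^{m-1}$, where $m\ge2$. For a probability measure $\mu$ on $\mathbb R^m$, define

$$H_j(\mu)=\int v^{\otimes j}d\mu,\qquad I_j(\mu)=|H_j(\mu)|^2=\iint(v\cdot v')^j\,d\mu\,d\mu .$$

A *$\tau$-design* is a probability measure on the sphere with $H_j(\mu)=H_j(\omega)$ for all $j\le\tau$. A *$K$-point design* is one that is the empirical measure of $K$ points, with repetitions allowed. Put

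$$N(m,\tau)=\binom{m+\lfloor\tau/2\rfloor-1}{m-1}+\binom{m+\lceil\tau/2\rceil-2}{m-1}.$$

Delsarte et al. (1977) construct a monic polynomial $h$ of degree $\tau$ that is nonnegative on $[-1,1]$. It has $\lceil\tau/2\rceil$ distinct zeros, all in $[-1,1)$ and of multiplicity at most two. For every unit vector $u$ and every $\tau$-design $\mu$,

$$\int h(u\cdot v)\,d\mu(v)=\frac{h(1)}{N(m,\tau)}.\tag{2}$$

Thus no atom of a design has mass above $1/N(m,\tau)$. A design supported on exactly $N(m,\tau)$ points is *tight*. By (2), its weights are equal, and $h$ vanishes at the inner products of its distinct points.

**Definition 3.** An $(r-1)$-design is *extremal* if it maximizes $I_r$ among all $(r-1)$-designs.

Extremal designs exist by weak compactness.

**Lemma 4.** *Let $r\ge4$.*

*(a) Every extremal $(r-1)$-design has finite support, of size between $N(m,r-1)$ and $N(m,2r-2)$.*

*(b) If a tight $(r-1)$-design exists, then the extremal designs are exactly the tight ones.*

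*(c) Let $\pi$ be $\omega$ or a tight $(r-1)$-design. For every continuous $F$, there are constants $a,b$ such that $\int F(u\cdot u')(1,u')\,d\pi(u')=(a,bu)$ for all $u\in\operatorname{supp}\pi$.*

*(d) For all large $K$, some $K$-point $(r-1)$-design has $I_r$ within $O(1/K)$ of the maximum.*

The proof is in Appendix A.2.

## 3 OPTIMAL SOLUTIONS FOR BLOCK CO-OCCURRENCES

Fix $d\ge3$ and $s\ge2$, and put $m=d-1$ and $r=r(s)$. In this section we maximize over all of $\mathbb R^{d\times n}\times\mathbb R^{d\times n}$.

**Theorem 5.** *There is $\rho_0=\rho_0(d,s)>0$ with the following property. Suppose that $S^{m-1}$ carries a tight $(r-1)$-design, that $N=N(m,r-1)$ divides $K$, and that $0<\lambda K\le\rho_0$. Then every maximizer of $\mathcal L_{\rm ns}(\overline M;X,Y)$ is equivalent to a solution*

$$x_i=(z,\,t\,v_k),\qquad y_i=(1,\,v_k)\qquad(i\in V_k),$$

*where $v_1,\dots,v_K$ lists each point of a tight $(r-1)$-design exactly $K/N$ times. Here $z=-\log s+O(\lambda^2)$ and $t=m\lambda+O(\lambda^2)$.*

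The table gives examples. Its values of $r(s)$ follow by evaluating (5) below.

| $s$ | $r(s)$ | Optimum for $d=3$ | Another case |
|---|---|---|---|
| 2–3 | 4 | square | cross-polytope with $2d-2$ points, every $d\ge3$ |
| 4–9 | 5 | pentagon | 27-point Schläfli configuration, $d=7$ |
| 10–23 | 6 | hexagon | icosahedron, $d=4$ |
| 24–51 | 7 | heptagon | |
| 52–109 | 8 | octagon | 240 roots of $E_8$, $d=9$ |

The next theorem needs neither a tight design nor divisibility.

**Theorem 6.** *There are $\rho_0>0$ and $K_0$, depending on $d$ and $s$, such that the following holds when $K\ge K_0$ and $0<\lambda K\le\rho_0$. Every maximizer of $\mathcal L_{\rm ns}(\overline M;X,Y)$ is block structured. Up to equivalence, the vectors of community $k$ are*

$$x_k=(-\log s,\ m\lambda v_k)+O(\lambda^2),\qquad y_k=(1,\,v_k)+O(\lambda^2),$$

*with errors measured in root mean square. As $K\to\infty$, the Wasserstein distance from the empirical measure of the $v_k$ to the set of extremal $(r-1)$-designs tends to zero, uniformly in $\lambda$ and in the maximizer. In particular, every limiting measure is supported on $\Theta_d((\log s)^{d-2})$ points.*

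**Remark.** Rescaling the solution in Theorem 5 gives $x_i=(-\sqrt{|z|},\sqrt t\,v_k)$ and $y_i=(\sqrt{|z|},\sqrt t\,v_k)$. Node and context vectors therefore lie in opposite narrow cones, as Mimno & Thompson (2017) observed for words. Their squared lengths are $\log s+O(\lambda)$. For $s=2$, the solution is thus also optimal under the constraint of Harker & Bhaskara (2023) that all lengths be at most one.

**Reduction to a $K\times K$ problem.** Let $\bar X,\bar Y$ be obtained by averaging the columns within each community. On each pair of communities, the objective sums one strictly concave function of the inner products. Hence

$$\mathcal L_{\rm ns}(\overline M;\bar X,\bar Y)-\mathcal L_{\rm ns}(\overline M;X,Y)\ge c\,\mathbb E_{i,j}\Big[((x_i-\bar x_i)\cdot\bar y_j)^2+(\bar x_i\cdot(y_j-\bar y_j))^2\Big],\tag{3}$$

where $c>0$ also depends on a bound for the lengths. We used Jensen's inequality and the orthogonality of the three terms in

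$$x_i\cdot y_j-\bar x_i\cdot\bar y_j=(x_i-\bar x_i)\cdot\bar y_j+\bar x_i\cdot(y_j-\bar y_j)+(x_i-\bar x_i)\cdot(y_j-\bar y_j).$$

For a block structured solution, let $Z_{kl}=x_k\cdot y_l$. This is an arbitrary $K\times K$ matrix of rank at most $d$, and the objective equals

$$G(Z)=\lambda\,\mathbb E_k\,\ell(Z_{kk})-\mathbb E_{k,l}\,f(Z_{kl}),\tag{4}$$

where $\ell=\log\sigma$ and $f(z)=(1-\lambda+s)g(z)-(1-\lambda)z$. We will show that every maximizer of $G$ has rank exactly $d$. Then (3) forces every optimal solution to be block structured, and $Z$ determines it up to equivalence.

**Proof outline.** One dimension is spent on the shift $-\log s$. In the other $m$ dimensions we normalize the context vectors to obtain points $v_k$ with empirical measure $\mu$, and compare $Z$ with $z+t\,v_k\cdot v_l$. Concavity of $\ell$ pushes the $v_k$ onto a sphere. The $j$th Taylor term of $f$ contributes $-f^{(j)}(z)t^jI_j(\mu)/j!$. For $j<r$ this term favors small $I_j$, which makes $\mu$ nearly an $(r-1)$-design. At $j=r$ the sign changes, and the objective favors an extremal design. To obtain exact equality, we expand again around a tight design, where all errors are quadratic in the distance from it. Appendix B gives the details.

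## 4 FROM BLOCK MATRICES TO RANDOM GRAPHS

### 4.1 Near Optimal Solutions

In this section $d,s,K,L,T$ and $p/q$ are fixed, and $\lambda$ is given by (1). Choose a constant $B$ such that some optimal solution for $\overline M$ has columns of length at most $B$. A solution is *feasible* if it obeys this bound. Constants may depend on all these parameters.

**Theorem 7.** *Assume the hypotheses of Theorem 5 or Theorem 6. For every $\epsilon>0$ there are $\delta,C>0$ such that, if $\Delta\ge C\log n$, the following holds with probability at least $1-n^{-4}$. Every feasible $(X,Y)$ within $\delta$ of the best feasible value of $\mathcal L_{\rm ns}(M;\cdot,\cdot)$ satisfies*

$$\frac1n\sum_i\big(|x_i-x_i^*|^2+|y_i-y_i^*|^2\big)\le\epsilon$$

*for some maximizer $(X^*,Y^*)$ of $\mathcal L_{\rm ns}(\overline M;\cdot,\cdot)$.*

*Proof.* Put $\eta=\sqrt{\log n/\Delta}$, and let $\Delta P$ be the block matrix with entries $p$ and $q$. The matrix Bernstein and Chernoff inequalities show, with the stated probability, that $A/\Delta-P$ and $D/\Delta-I$ have operator norm $O(\eta)$. Since $n\overline M=\sum_jw_jP^j$, both $M-\overline M$ and $(M_iM_j)_{ij}-J/n^2$ have operator norm $O(\eta/n)$.

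On $|x|,|y|\le B$, each function $\log\sigma(\pm x\cdot y)$ agrees with a smooth periodic function of $(x,y)$, whose Fourier coefficients are absolutely summable. Each Fourier mode, evaluated at the pairs $(x_i,y_j)$, gives a rank one matrix of nuclear norm $n$. The matrices $(\log\sigma(\pm x_i\cdot y_j))_{ij}$ therefore have nuclear norm $O(n)$. It follows that the objectives for $M$ and $\overline M$ differ by $O(\eta)$ on all feasible solutions.

Thus $(X,Y)$ is within $\delta+O(\eta)$ of optimal for $\overline M$, and by (3) so is $(\bar X,\bar Y)$. Feasible block structured solutions form a compact set that does not depend on $n$. So $(\bar X,\bar Y)$ approaches the set of maximizers as $\delta+\eta\to0$. All maximizers have rank $d$, so $\mathbb E_i\bar x_i\bar x_i^\top$ and $\mathbb E_i\bar y_i\bar y_i^\top$ are at least $cI$ once $\delta+\eta$ is small. Now (3) bounds the mean square distance from $(X,Y)$ to $(\bar X,\bar Y)$ by $O(\delta+\eta)$. □

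### 4.2 Discussion

Theorem 7 holds even for dense graphs, whose communities are easy to recover by other methods. A larger sample therefore does not remove the merging. On a random graph, however, we prove only that merged communities are at vanishing distance. The remaining fluctuations could still carry information about the labels.

The main restriction is the bound on $p/q$. The constant $\rho_0$ is uniform in $K$, but we have not estimated its dependence on $d$ and $s$. Our results also concern global optima and make no claim about the path of stochastic gradient descent.

## 5 COMPARISON WITH THE SOFTMAX OBJECTIVE

For the softmax, the exponential takes the place of the softplus, and none of its derivatives is negative. A block structured maximizer exists by Harker & Bhaskara (2023, Theorem 3).

**Theorem 8.** *For $d\ge3$ there are $\rho_0,K_0,C>0$ such that the following holds when $K\ge K_0$ and $0<\lambda K\le\rho_0$. For every block structured maximizer of $\mathcal L_{\rm dw}(\overline M;X,Y)$, an invertible affine map sends the $K$ context vectors to within $1/K$ of $S^{d-1}$, with at most $C$ of them in any ball of radius $K^{-1/(d-1)}$.*

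In particular, $\Omega_d(K)$ communities are mutually separated at scale $K^{-1/(d-1)}$, the best possible order on the sphere. The proof is in Appendix C.

## 6 CONCLUSION

For weakly separated communities, the number of negative samples controls the resolution of an optimal low dimensional embedding. In three dimensions, doubling $s$ adds about one cluster. It remains open to count the clusters for arbitrary $p/q$, and to identify the extremal designs when no tight design exists.

## A DETAILED PROOFS FROM SECTION 2

### A.1 Proof of Lemma 2

For $j\ge2$,

$$g^{(j)}(-\log s)=\sum_{i\ge1}(-1)^{i-1}i^{j-1}s^{-i}=\frac{\mathcal A_{j-1}(-1/s)}{s(1+1/s)^j},\tag{5}$$

where $\mathcal A_{j-1}$ is the Eulerian polynomial. It is monic, with integer coefficients and constant term one. Its only possible rational roots are $\pm1$, so (5) never vanishes. Since $\mathcal A_1=1$ and $\mathcal A_2(x)=1+x$, we have $r\ge4$.

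The Taylor series of $g$ at $-\log s$ has finite radius of convergence, and $g$ has no real singularity. By Pringsheim's theorem its coefficients cannot all be positive. Hence $r$ is finite.

If $2^{j-1}\le s$, the terms of the alternating series decrease in magnitude, and the sum is positive. Thus $r>1+\log_2s$.

For $s\ge256$, choose $j$ with $2s\le2^{j-1}<4s$. Then $3^{j-1}<9s^{\log_23}<s^2$, and the terms decrease in magnitude from the second onward. The sum is at most $s^{-1}(1-2^{j-1}/s+3^{j-1}/s^2)<0$. Thus $r<3+\log_2s$. □

### A.2 Proof of Lemma 4

(a) Let $\mu$ be extremal, and let $\mathcal P_j$ be the space of polynomials of degree at most $j$ restricted to its support. Suppose some nonzero $\phi\in\mathcal P_r$ is orthogonal to $\mathcal P_{r-1}$ in $L^2(\mu)$. For small $\epsilon$, both measures $(1\pm\epsilon\phi)\mu$ are designs. Their $r$th moments are $H_r(\mu)\pm\epsilon H$, where $H\ne0$ because $\phi$ is not orthogonal to itself. One of them has larger $I_r$, a contradiction.

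Hence $\mathcal P_r=\mathcal P_{r-1}$. Multiplying by coordinates gives $\mathcal P_j=\mathcal P_{r-1}$ for all $j\ge r$. Polynomials interpolate arbitrary values on finite sets, so the support has at most $\dim\mathcal P_{r-1}$ points. On the whole sphere, this space has dimension $N(m,2r-2)$. The lower bound follows from (2).

(b) Take $h$ with $\tau=r-1$, and put $\psi(w)=(1-w)h(w)$. This polynomial is nonnegative on $[-1,1]$ and has leading term $-w^r$. If $\pi$ is tight, then $\iint\psi\,d\pi\,d\pi=0$. Every design $\mu$ therefore satisfies

$$I_r(\pi)-I_r(\mu)=\iint\psi(v\cdot v')\,d\mu\,d\mu\ge0.$$

If equality holds, $h$ vanishes at all inner products of distinct support points of $\mu$. By (2), every support point then has mass $1/N(m,r-1)$, so $\mu$ is tight.

(c) For $\omega$ this follows from rotation invariance. A tight design has at most $\lceil(r-1)/2\rceil+1$ inner products, counting $1$. On these, $F$ agrees with a polynomial of degree at most $\lceil(r-1)/2\rceil\le r-2$. After replacing $F$ by this polynomial, we may replace $\pi$ by $\omega$.

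(d) The argument is in the spirit of Seymour & Zaslavsky (1984). Let $\phi:S^{m-1}\to\mathbb R^e$ list a basis of the mean zero polynomials of degree less than $r$ on the sphere. Let $\Sigma_i$ be the set of sums of $i$ values of $\phi$. We claim that any fixed bounded set lies in $\Sigma_i$ for all large $i$.

No nonzero combination of the coordinates of $\phi$ is constant. Since the sphere is connected, the tangential derivatives of $\phi$ span $\mathbb R^e$. By the submersion theorem, $\Sigma_e$ contains a ball with some center $a$ and radius $\epsilon>0$. For each positive integer $b$, the set $\Sigma_{be}$ contains the ball with center $ba$ and radius $b\epsilon$.

Every nonzero combination takes both signs, so $0$ is interior to the convex hull of the image of $\phi$. Hence $-ba$ lies in $i$ times this hull for all large $i$. By Carathéodory's theorem and rounding, some point of $\Sigma_i$ is within $(e+1)\max|\phi|$ of $-ba$. Adding the two sets, with $b$ large, proves the claim.

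Now take an extremal design with atoms $u_j$ and weights $a_j$. For a large constant $i_0$, place $\lfloor(K-i_0)a_j\rfloor$ points at $u_j$. The sum of $\phi$ over these points is bounded independently of $K$ and $i_0$. By the claim, the remaining $i_0+O(1)$ points can cancel it. The resulting design is within $O(1/K)$ of the extremal one in total variation. □

## B DETAILS OF SECTION 3

We assume that $K\ge d$ and that $\rho\le\rho_0$ is sufficiently small. Note that $\lambda\le\rho$.

### B.1 A Normal Form

Call $v_1,\dots,v_K\in\mathbb R^m$ *normalized* if $\mathbb E_kv_k=0$ and $\mathbb E_kv_kv_k^\top=I/m$. In that case $\mathbb E_k|v_k|^2=1$ and $|v_k|^2\le K$.

**Lemma 9.** *The maximum of $G$ is attained. Every maximizer satisfies $\sum_{k,l}(Z_{kl}+\log s)^2\le C\rho^2$ and can be written as*

$$Z_{kl}=\frac{(\zeta+\alpha_k)(\zeta+\beta_l)}{\zeta}+\xi_k\cdot v_l.\tag{6}$$

*Here the $v_l$ are normalized, $\alpha,\beta,\xi$ have mean zero, and $|\zeta+\log s|+\|\alpha\|+\|\beta\|\le C\lambda$.*

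*Proof.* The function $f$ is minimized at $z_0=\log((1-\lambda)/s)$. With $\chi(u)=\min(u^2,|u|)$, we have $f(z_0+u)-f(z_0)\ge c\chi(u)$.

Suppose $G(Z)\ge G(z_0J)$. Put $S=Z-z_0J$, and let $\Pi$ be the orthogonal projection onto its row space. Then $|\Pi_{kl}|\le1$ and $\sum\Pi_{kl}^2\le d+1$. Since $\ell$ is concave and $0<\ell'<1$,

$$c\sum_{k,l}\chi(S_{kl})\le\rho\,|\operatorname{tr}S|\le\rho\sum_{k,l}|S_{kl}\Pi_{kl}|\le\frac c2\sum_{k,l}\chi(S_{kl})+C\rho^2.$$

The last step uses Young's inequality when $|S_{kl}|\le1$, and $\rho\le c/2$ otherwise. For small $\rho$ it follows that $\sum S_{kl}^2\le C\rho^2$. This gives attainment by compactness. It also gives the stated bound, because $z_0=-\log s+O(\lambda)$.

Let $\zeta$ be the mean entry of $Z$, and let $\zeta+\alpha_k$ and $\zeta+\beta_l$ be its row and column means. Their bounds follow from $\|Z+(\log s)J\|\le C\lambda$. In particular, $\zeta$ is bounded away from zero.

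The first term of (6) is $Z\mathbf 1\mathbf 1^\top Z/(\mathbf 1^\top Z\mathbf 1)$. Subtracting it lowers the rank by exactly one (Wedderburn's rank reduction) and leaves zero row and column sums. Extend the row space of the remainder to an $m$-dimensional subspace of $\mathbf 1^\perp$. A suitably scaled orthogonal basis of this subspace gives the coordinates of the $v_l$. □

### B.2 Expansion Around a Reference Measure

Let $\pi$ be $\omega$ or a tight $(r-1)$-design. Define $z,t$ by

$$\lambda\ell'(z+t)=\iint f'(z+tu\cdot u')\,d\pi\,d\pi=\iint f'(z+tu\cdot u')\,(u\cdot u')\,d\pi\,d\pi.\tag{7}$$

At $\lambda=0$, the pair $(-\log s,0)$ is a solution, and $f''=\ell'=s/(1+s)$ there. The implicit function theorem and a first order expansion give

$$z=-\log s+O(\lambda^2),\qquad t=m\lambda+O(\lambda^2).$$

Put $\Phi_\pi=\lambda\ell(z+t)-\iint f(z+tu\cdot u')\,d\pi\,d\pi$. For a probability measure $\nu$, define

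$$\Gamma_\nu(v)=\lambda\ell'(z+t|v|^2)(1,v)-\int f'(z+tv\cdot v')(1,v')\,d\nu(v').$$

By (7) and Lemma 4(c), $\Gamma_\pi$ vanishes on $\operatorname{supp}\pi$.

Let $f_j=f^{(j)}(z)/j!$. Since $f$ is analytic on a disc of radius $2$ around $z$, we have $|f_j|\le C$. By Lemma 2, $f_j\ge c$ for $2\le j<r$, and $f_r\le-c$.

Fix a maximizer $Z$ in the form (6), and let $\mu$ be the empirical measure of the $v_k$. Define

$$R=\mathbb E_k(|v_k|^2-1)^2,\qquad D_j=H_j(\mu)-H_j(\pi),\qquad Q=\lambda^3R+\sum_{j=3}^{r-1}\lambda^j|D_j|^2,$$

$$U_{kl}=(\zeta-z)+\alpha_k+\beta_l+(\xi_k-tv_k)\cdot v_l.$$

Normalization gives $D_0=D_1=D_2=0$. We will also use $tK\le C\rho$ and $\lambda(1+R)=\lambda\mathbb E_k|v_k|^4\le\rho$.

**Lemma 10.** *With this notation,*

$$\begin{aligned}G(Z)-\Phi_\pi\le{}&-c\,(Q+\|U\|^2)-\sum_{j\ge r}f_jt^j\big(I_j(\mu)-I_j(\pi)\big)\\&+C\,\mathbb E_k|\Gamma_\pi(v_k)|^2+C\lambda(1+R)\sum_{j\ge r}t^j|D_j|^2.\end{aligned}$$

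*Proof.* Let $Z^\mu_{kl}=z+tv_k\cdot v_l$, so that $Z-Z^\mu=U+\alpha\beta^\top/\zeta$. The four terms of $U$ are orthogonal, and hence

$$\|U\|^2=(\zeta-z)^2+\|\alpha\|^2+\|\beta\|^2+\tfrac1m\mathbb E_k|\xi_k-tv_k|^2.$$

Because $Z^\mu$ is symmetric, the derivative of $G$ at $Z^\mu$ in direction $U$ is

$$\mathbb E_k\,\Gamma_\mu(v_k)\cdot(\zeta-z+\alpha_k+\beta_k,\ \xi_k-tv_k).$$

The derivative in direction $\alpha\beta^\top/\zeta$ has magnitude at most $C(\lambda+\|f'(Z^\mu)\|)\|\alpha\|\|\beta\|\le C\lambda\|U\|^2$. Also, $\|\alpha\beta^\top/\zeta\|\le C\lambda\|U\|$. All entries of $Z$ and $Z^\mu$ are within $C\rho$ of $-\log s$, where $f''\ge c$. Strong concavity and Young's inequality give

$$G(Z)\le G(Z^\mu)-c\|U\|^2+C\,\mathbb E_k|\Gamma_\mu(v_k)|^2.\tag{8}$$

Next expand $f'$ in its Taylor series. For $|v|^2\le K$, Cauchy–Schwarz gives

$$|\Gamma_\mu(v)-\Gamma_\pi(v)|^2\le C\Big(\sum_{j\ge3}j\,|D_j|\,(t|v|)^{j-1}\Big)^2\le Ct|v|^4\sum_{j\ge3}t^j|D_j|^2.\tag{9}$$

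After averaging over the $v_k$, the terms with $j<r$ contribute at most $C\rho Q$.

Finally,

$$G(Z^\mu)-\Phi_\pi=\lambda\big[\mathbb E_k\ell(z+t|v_k|^2)-\ell(z+t)\big]-\sum_{j\ge3}f_jt^j\big(I_j(\mu)-I_j(\pi)\big).\tag{10}$$

The first term is at most $-c\lambda^3R$, by strong concavity of $\ell$ on bounded intervals. For $j<r$, we have $H_j(\pi)=H_j(\omega)$, so

$$I_j(\mu)-I_j(\pi)=|D_j|^2+2I_j(\omega)\big(\mathbb E_k|v_k|^j-1\big).\tag{11}$$

The last term vanishes for odd $j$ and is nonnegative for even $j$, by Jensen's inequality. Thus the first term of (10) and its terms with $j<r$ total at most $-cQ$. Combining this with (8) and (9) proves the lemma. □

### B.3 Proof of Theorem 6

**Lemma 11.** *Suppose a $K$-point $(r-1)$-design $\mu_0$ exists, and take $\pi=\omega$. Then $Z$ has rank $d$, every $|v_k|$ lies in $[1/2,2]$, and*

$$Q+\|U\|^2\le C\lambda^r,\qquad I_r(\mu)\ge I_r(\mu_0)-C\lambda.$$

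*Proof.* By rotation invariance, $\Gamma_\omega(v)=(\gamma_0(|v|^2),\gamma_1(|v|^2)v)$, with $\gamma_0(1)=\gamma_1(1)=0$. The Taylor series shows that $|\gamma_0'|,|\gamma_1'|\le C\lambda^2$ on $[0,K]$. Hence

$$\mathbb E_k|\Gamma_\omega(v_k)|^2\le C\lambda^4KR\le C\rho Q.$$

For $j\ge4$, splitting at $|v_k|=2$ gives $\mathbb E_k|v_k|^j\le2^j+2RK^{(j-4)/2}$. We also have $t^4R^2\le C\rho Q$. For $i\in\{r,r+1\}$, it follows that

$$\sum_{j\ge i}t^j\big(I_j(\mu)+I_j(\omega)+|D_j|^2\big)\le C\lambda^i+C\rho Q.\tag{12}$$

Insert these bounds into Lemma 10, and use $\lambda^{r+1}R\le\lambda^2Q$. This yields

$$G(Z)-\Phi_\omega\le-c(Q+\|U\|^2)+|f_r|t^r\big(I_r(\mu)-I_r(\omega)\big)+C\lambda^{r+1}.$$

On the other hand, $Z^{\mu_0}$ has rank at most $d$. Optimality of $Z$ and the identity (10) for $\mu_0$ give

$$G(Z)-\Phi_\omega\ge|f_r|t^r\big(I_r(\mu_0)-I_r(\omega)\big)-C\lambda^{r+1}.$$

Comparing the two inequalities proves the bound on $I_r(\mu)$. Using (12) with $i=r$ also gives $Q+\|U\|^2\le C\lambda^r$.

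Consequently $\max_k(|v_k|^2-1)^2\le KR\le C\rho\lambda^{r-4}\le C\rho$, which bounds the lengths. Finally, $\mathbb E_k|\xi_k-tv_k|^2\le C\lambda^4$, so the $\xi_k$ span $\mathbb R^m$. Thus $Z$ has rank $m+1=d$. □

To prove Theorem 6, take $\mu_0$ from Lemma 4(d). By (6), the solution is equivalent to $x_k=(\zeta+\alpha_k,\xi_k)$ and $y_k=(1+\beta_k/\zeta,v_k)$. Since $\|U\|=O(\lambda^2)$, these vectors have the stated form. Moreover,

$$Q_0:=R+\sum_{j<r}|D_j|^2\le\lambda^{1-r}Q\le C\lambda.\tag{13}$$

The measures $\mu$ are supported in a fixed ball, and $\lambda\to0$ as $K\to\infty$. By (13) and Lemma 11, every weak limit is an extremal design. Compactness gives the uniform convergence, and Lemmas 2 and 4(a) give the number of support points. □

### B.4 Proof of Theorem 5

Apply Lemma 11 with $\mu_0$ a tight design, each point repeated $K/N$ times. Then (13) holds and $1/2\le|v_k|\le2$. Let $\hat\mu$ be the empirical measure of the directions $\hat v_k=v_k/|v_k|$.

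Any weak limit of such measures as $\lambda\to0$ is extremal, and hence tight. By decreasing $\rho_0$, we can therefore make $\hat\mu$ as close as we wish to some tight design $\pi_0$, uniformly in $K$. The inner products of tight designs lie in a finite set, so there are finitely many such designs up to orthogonal maps. All constants below can thus be chosen independently of $\pi_0$.

**Step 1: choosing the reference design.** Let $\psi$ be as in Appendix A.2, and put $\delta=\iint\psi(v\cdot v')\,d\hat\mu\,d\hat\mu$. For $j\le r$, we have $|H_j(\hat\mu)-H_j(\mu)|\le C\sqrt R$. Expanding $\psi$ and applying (11) to $\hat\mu$ gives

$$\delta=I_r(\pi_0)-I_r(\hat\mu)+O(Q_0).\tag{14}$$

Let $u_1,\dots,u_N$ be the points of $\pi_0$. By (2), the function $\sum_i\psi(v\cdot u_i)$ is positive at every other unit vector $v$. Also, $\psi(v\cdot w)\ge c|v-w|^2$ for nearby unit vectors $v,w$. Consequently, if each $w_i$ lies in a sufficiently small fixed cap around $u_i$, then

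$$\sum_i\psi(v\cdot w_i)\ge c\min_i|v-w_i|^2\qquad\text{for all }|v|=1.\tag{15}$$

For small $\rho_0$, each cap has $\hat\mu$-mass at least $1/(2N)$. Sample the $w_i$ independently from $\hat\mu$ conditioned on the respective caps. By averaging, some choice satisfies

$$\sum_i\int\psi(v\cdot w_i)\,d\hat\mu(v)+\sum_{i\ne j}\psi(w_i\cdot w_j)\le C\delta.$$

The zeros of $\psi$ have multiplicity at most two. Since the caps are small, the Gram matrices of the $w_i$ and the $u_i$ differ by $O(\sqrt\delta)$. Both families span $\mathbb R^m$, so an orthogonal map moves each $u_i$ to within $O(\sqrt\delta)$ of $w_i$. Let $\pi$ be the image of $\pi_0$ under this map. By (15),

$$W:=\mathbb E_k\operatorname{dist}(v_k,\operatorname{supp}\pi)^2\le C(\delta+R).\tag{16}$$

We now use this $\pi$ in Lemma 10, and put $\Theta=W+Q_0$. The quantities $Q$ and $Q_0$ are unchanged.

**Step 2: higher moments.** Move each $v_k$ to a nearest point of $\operatorname{supp}\pi$. This changes $H_j$ by at most $C^j\sqrt W$. The resulting measure $\mu'$ gives each support point $u$ the weight $\int h(u\cdot v)\,d\mu'(v)/h(1)$. Since $h$ has degree $r-1$, this weight is $1/N+O(\sqrt\Theta)$. Hence

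$$|D_j|^2\le C^j\Theta\qquad\text{for all }j\ge1.\tag{17}$$

By Lemma 4(c) and homogeneity, the function $v\mapsto\langle v^{\otimes j},H_j(\pi)\rangle$ has value $I_j(\pi)$ and gradient $jI_j(\pi)u$ at each $u\in\operatorname{supp}\pi$. For $|v|\le2$, it therefore equals

$$I_j(\pi)\Big(1+\frac j2(|v|^2-1)\Big)+O\big(C^j\operatorname{dist}(v,\operatorname{supp}\pi)^2\big).$$

The term $|v|^2-1$ averages to zero under $\mu$. Thus $|\langle D_j,H_j(\pi)\rangle|\le C^jW$, and with (17) we obtain

$$|I_j(\mu)-I_j(\pi)|\le C^j\Theta.\tag{18}$$

**Step 3: the moment of order $r$.** Put $e_k=|v_k|^r-1$. Since $\mathbb E_k|v_k|^2=1$, both $\mathbb E_ke_k$ and $\mathbb E_ke_k^2$ are $O(R)$. Expanding gives

$$I_r(\mu)-I_r(\hat\mu)=2\,\mathbb E_k\,e_k\langle\hat v_k^{\otimes r},H_r(\hat\mu)\rangle+O(R).$$

By Step 2, the inner product differs from $I_r(\pi)$ by $O(\sqrt\Theta)$ in root mean square. The right side is therefore $O(R+\sqrt{R\Theta})$. Equations (14) and (16), together with Young's inequality, give

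$$I_r(\mu)-I_r(\pi)\le-cW+CQ_0.\tag{19}$$

**Step 4: the gradient.** Expand $f'$ in the definition of $\Gamma_\pi$. The terms containing $f_j$ with $j<r$ are rotation equivariant, since $\pi$ is a design. Together with the term containing $\ell'$, they have the form $(\gamma_0(|v|^2),\gamma_1(|v|^2)v)$, where $\gamma_0',\gamma_1'=O(\lambda^2)$. On $|v|\le2$, the remaining terms have size and Lipschitz constant $O(\lambda^{r-1})$.

Since $\Gamma_\pi$ vanishes on $\operatorname{supp}\pi$, we have $\gamma_1(1)=O(\lambda^{r-1})$. Comparing each $v_k$ with its nearest support point gives

$$\mathbb E_k|\Gamma_\pi(v_k)|^2\le C\lambda^4R+C\lambda^{2r-2}W.\tag{20}$$

**Step 5: conclusion.** Substitute (17)–(20) into Lemma 10, and use $R\le C$ and $\lambda^rQ_0\le\lambda Q$. For small $\rho_0$, we obtain

$$G(Z)-\Phi_\pi\le-c\big(Q+\lambda^rW+\|U\|^2\big).$$

Repeating each point of $\pi$ exactly $K/N$ times gives a solution of value $\Phi_\pi$. The left side is therefore nonnegative, and $Q=W=\|U\|=0$. By Step 2, $\mu=\pi$. Also $\zeta=z$, $\alpha=\beta=0$ and $\xi_k=tv_k$, which is the claimed form. □

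## C DETAILS OF SECTION 5

*Proof of Theorem 8.* We use the identity $-\log a=1+\max_\alpha(\alpha-ae^\alpha)$. Up to an additive constant, the softmax problem becomes (4) with

$$\ell(z)=z,\qquad f(z)=e^z-(1-\lambda)z,\qquad Z_{kl}=\alpha_k+x_k\cdot y_l,$$

where the $\alpha_k$ are free. The first part of the proof of Lemma 9 applies with $z_0=\log(1-\lambda)$, and shows that all entries of a maximizer are $O(\rho)$. After centering the $y_l$, write $Z_{kl}=\alpha_k+\xi_k\cdot v_l$, with the $v_l$ normalized in $\mathbb R^d$.

We use the notation of Appendix B.2, with $m=d$ and $\pi=\omega$. Now $z=O(\lambda^2)$, $t=d\lambda+O(\lambda^2)$, and $f_j=e^z/j!$ for $j\ge2$. Put $\mathcal E=\sum_{j\ge3}t^j|D_j|^2/j!$. Identity (11) holds for every $j$, and $I_4(\omega)=3/(d(d+2))$. Hence (10) gives

$$G(Z^\mu)-\Phi_\omega\le-e^z\Big(\mathcal E+\frac{t^4R}{4d(d+2)}\Big).$$

Write $\Gamma_\mu=(\Gamma^0,\Gamma^1)$ for the scalar and vector parts. Since $f''\ge1-C\rho$ on the relevant interval, the proof of (8) gives

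$$G(Z)\le G(Z^\mu)+\big(\tfrac12+C\rho\big)\mathbb E_k\Gamma^0(v_k)^2+C\,\mathbb E_k|\Gamma^1(v_k)|^2-c\,\mathbb E_k|\xi_k-tv_k|^2.$$

In $\Gamma_\omega$, we now have $\gamma_0'=-(1+O(\rho))t^2/(2d)$ and $\gamma_1'=O(t^3)$ on $[0,K]$. Keeping the factorials in (9) gives $\mathbb E_k|\Gamma_\mu(v_k)-\Gamma_\omega(v_k)|^2\le C\rho\mathcal E$. By $(a+b)^2\le1.1a^2+11b^2$, the two gradient terms total at most

$$(1.1+C\rho)\frac{t^4R}{8d^2}+C\rho\mathcal E.$$

For $d\ge3$, we have $1.1(d+2)/(2d)<1$. Therefore

$$G(Z)-\Phi_\omega\le-c\big(t^4R+\mathcal E+\mathbb E_k|\xi_k-tv_k|^2\big).\tag{21}$$

Bondarenko et al. (2013) proved that a $K$-point $\tau$-design on $S^{d-1}$ exists whenever $K\ge C_d\tau^{d-1}$. Take $\tau=\lfloor(K/C_d)^{1/(d-1)}\rfloor$. By (10), this design gives a solution of value at least $\Phi_\omega-Ct^{\tau+1}/(\tau+1)!$. Each term in the parentheses of (21) is thus at most $Ct^{\tau+1}/(\tau+1)!$.

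Recall that $t\le C/K$. For large $K$, the $\xi_k$ span $\mathbb R^d$, so the $v_k$ are an invertible affine image of the context vectors. We also obtain $\max_k\big||v_k|-1\big|\le\sqrt{KR}\le1/K$, and

$$|H_j(\hat\mu)-H_j(\omega)|\le C\tau\,t^{\tau/4}\qquad(j\le\tau/2),$$

where $\hat\mu$ is the empirical measure of the directions.

Put $b=\lfloor\tau/(2d)\rfloor$, and define a polynomial $F$ by

$$F(\cos\theta)=\Big(\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\Big)^{2d}.$$

It has degree at most $\tau/2$ and takes values in $[0,1]$ on $[-1,1]$. The absolute values of its coefficients therefore sum to at most $C^\tau$. For every unit vector $u$ and all large $K$,

$$\int F(u\cdot v)\,d\hat\mu(v)\le\int F(u\cdot v)\,d\omega(v)+C^\tau t^{\tau/4}\le Cb^{1-d}+\frac1K\le\frac CK.$$

Finally, $F(\cos\theta)\ge c$ for $\theta\le1/b$. Every cap of radius $1/b$ thus contains $O(1)$ of the directions. Since $b=\Theta(K^{1/(d-1)})$, the theorem follows. □
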